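\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mc}{m_{\mathrm{crit}}}
\newcommand{\ml}{m_{\mathrm{loc}}}
\newcommand{\me}{m_{\exists}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{How Many Samples Make the Ground Truth Locally Optimal\\ in Robust Low-rank Matrix Recovery?}
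\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a rank-$r$ matrix from $m$ Gaussian measurements, each corrupted with probability $p$, by minimizing the $\ell_1$-loss over factorizations of rank $k>r$. Ma and Fattahi proved that, for $p<1/2$, true solutions are strict saddles in a range of $m$ known up to unspecified constants. We obtain sharp thresholds, for all $0<p<1$. For $d_1\times d_2$ matrices with $d_1\ge d_2\gg k$, a locally optimal true solution appears at
\[
m\sim\max\Big\{\frac{r(d_1+d_2-r)}{\psi(p)},\ \frac{d_1r+d_2k-rk}{1-p}\Big\},
\]
where $\psi(p)\asymp(1-p)^2$ is explicit. This can be far below the $d_1k$ samples previously thought necessary. For symmetric $d\times d$ matrices, the strict saddle phase has length of order $(d-r)(k-r)/(1-p)^2$. We give its lower endpoint exactly for every $k$, and its upper endpoint exactly when $k$ exceeds $(d+r)/2$ by a constant fraction of $d$. We also disprove the conjecture of Ma and Fattahi on rank-imbalanced solutions in matrix completion.
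\end{abstract}

\section{Introduction}

First-order methods often learn the true model even when the loss is nonconvex and has many superfluous parameters. One would like to attribute this to the true model being a local minimum. Ma and Fattahi \cite{MF} tested this explanation on robust low-rank matrix recovery and found that it can fail: the true solutions may be strict saddle points. Their work raises a quantitative question. \emph{At which sample size does local optimality begin?}

\subsection{Robust Low-rank Matrix Recovery}

Let $X^\star\in\R^{d_1\times d_2}$ have rank $r$. We observe $y=\cA(X^\star)+\epsilon$, where $\cA(X)=(\ip{A_i}{X})_{i\le m}$ and each $\epsilon_i$ is nonzero with probability $p$. For a search rank $k$, the asymmetric and symmetric losses are
\[
f(W_1,W_2)=\tfrac1m\|y-\cA(W_1W_2)\|_1,\qquad f(W)=\tfrac1m\|y-\cA(WW^\top)\|_1 .
\]
Here $W_1\in\R^{d_1\times k}$ and $W_2\in\R^{k\times d_2}$. In the symmetric problem, $d_1=d_2=d$, $X^\star\succeq0$ and $W\in\R^{d\times k}$. Throughout, $1\le r<k\le d_2\le d_1$.

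A \emph{true solution} is a factorization of $X^\star$. An asymmetric true solution satisfies
\[
2r\le\rank W_1+\rank W_2\le k+r .
\]
We call it \emph{balanced} if the lower bound is attained, and \emph{saturated} if the upper bound is attained.

\subsection{Summary of Contributions}

\paragraph{Symmetric matrix sensing.}
For $p<1/2$, Theorems 1 and 2 of \cite{MF} give strict saddles when $dr/(1-2p)^4\lesssim m\lesssim pp_0d(k-r)$, where $p_0\le1$ depends on the noise. They give optimality when $m\gtrsim dk/(1-2p)^4$. The saddle range is guaranteed to be nonempty only for large $k/r$. The ratio of the last two bounds diverges both as $p\to0$ and as $p\to1/2$.

Theorem~\ref{thm:sym} covers every $p\in(0,1)$ and every $k>r$. The true solutions are first non-critical, then strict saddles, and then local minima, with transition windows of width $O(\sqrt m)$. The first threshold is explicit. The second is explicit for large $k$, including the fully over-parameterized case $k=d$. In general, we determine the distance between the two thresholds within a factor of $\min\{8,1/p\}$, up to the window width.

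\paragraph{Asymmetric matrix sensing.}
Balanced solutions go through the same three phases (Theorem~\ref{thm:bal}). Saturated solutions can become local minima much earlier. Theorem~\ref{thm:exist} gives the exact threshold for the existence of a locally optimal true solution. For $k=o(d_2)$ it has order
\[
\frac{d_1r}{(1-p)^2}+\frac{d_2k}{1-p},\qquad\text{whereas balanced solutions need}\qquad \frac{d_1k}{(1-p)^2}.
\]
The construction also corrects a statement of \cite{MF} on the non-criticality of rank-imbalanced solutions (Remark~\ref{rem:corr}).

\paragraph{Asymmetric matrix completion.}
Ma and Fattahi rule out local optimality when $\rank W_1+\rank W_2<k$, and conjecture that the remaining true solutions are unlikely to be local optima. Theorem~\ref{thm:mc} confirms this for all unsaturated solutions and disproves it for incoherent saturated ones.

\subsection{Proof Idea: Working with Dual Certificates}

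A true solution is critical when some subgradient $u$ of the $\ell_1$-norm makes $\cA^*u$ annihilate its factors. We use these vectors $u$ in two ways.

To construct a local minimum, we choose the certificate first and the factorization second. The spare columns of $W_1$ are placed in, or close to, the left kernel of $\cA^*u$. It then suffices that the clean measurements be injective on one subspace, which is a dimension count.

To construct a descent direction, we assign to each $u$ a low-rank matrix that correlates negatively with $\cA^*u$. If the assignment is continuous, Brouwer's theorem yields one matrix that works for all $u$. This replaces the minimax theorem, which is unavailable under a rank constraint.

\subsection{Related Work}

\paragraph{Landscape of the $\ell_1$-loss.}
Sharpness for $k=r$ is proved in \cite{LZSV,CCD}, and global optimality for $m\gtrsim dk$ and $p<1/2$ in \cite{Ding}. Guarantees for the sub-gradient method with an arbitrary corruption rate appear in \cite{MF2}. Following \cite{MF}, Gong, Lai and Ma \cite{GLM} proved that balanced solutions of over-parameterized robust PCA are strict saddles. Wang, Ma and Fattahi \cite{WMF} proved that the critical true solutions of over-parameterized matrix sensing are inactive. These results do not give sharp sample thresholds. Levin, Kileel and Boumal \cite{LKB} study, in a deterministic setting, how local optimality can depend on the factorization chosen for a matrix.

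\paragraph{Phase transitions.}
The function $1-\psi$ is the Donoho--Tanner curve \cite{DT,ALMT}. It governs exact recovery in Gaussian least absolute deviations regression; see, for example, \cite{BK}. Our criticality threshold is that known transition, applied to a tangent space. The new results concern local optimality, where the relevant sets are nonconvex or depend on the data. Our main probabilistic tool is Gordon's inequality \cite{Gordon}.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\Pi_L$ for the projection onto $L$. Set
\[
\ell=k-r,\qquad D_i=d_i-r,\qquad D=d-r,\qquad \beta=\sqrt{2/\pi}.
\]
Let $\cS=\{i:\epsilon_i\ne0\}$, $s=|\cS|$ and $n=m-s$. The map $\cA_{\rm c}$ consists of the $n$ clean measurements. Constants $c,C>0$ depend only on $p$ unless stated otherwise. A function is \emph{positive on a cone} if it is positive at every nonzero point of the cone.

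\section{Main Results}

\subsection{Problem Formulation}

\begin{assumption}[Matrix sensing]\label{as:ms}
The entries of $A_1,\dots,A_m$ are independent standard Gaussians, independent of $\epsilon$. The events $\{\epsilon_i\neq0\}$ are independent and have probability $p\in(0,1)$.
\end{assumption}

\begin{assumption}[Matrix completion]\label{as:mc}
Independently of the others, each entry of $X^\star$ is observed exactly with probability $\rho(1-p)$, is observed with a nonzero error with probability $\rho p$, and is otherwise unobserved.
\end{assumption}

Nothing is assumed about the sizes of the errors or the balance of their signs. For $g\sim N(0,1)$, define
\[
\psi=\psi(p)=\sup_{\lambda\ge0}\Big\{(1-p)\big(1-\E(|g|-\lambda)_+^2\big)-p\lambda^2\Big\}.
\]
Since $2\beta\lambda-\lambda^2\le1-\E(|g|-\lambda)_+^2\le\min\{1,2\beta\lambda\}$, we have $\beta^2\le\psi/(1-p)^2\le1+\beta^2$.

In the singular bases of $X^\star$, write
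\[
X^\star=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix},\qquad
H=\begin{bmatrix}H_{11}&H_{12}\\H_{21}&H_\perp\end{bmatrix},\qquad T=\{H:H_\perp=0\}.
\]
In the symmetric problem the ambient space consists of symmetric matrices. There we replace $A_i$ by its symmetric part, which is a standard Gaussian element of that space. The dimension $\tau$ of $T$ is $dr-r(r-1)/2$ in the symmetric case and $r(d_1+d_2-r)$ in the asymmetric case. Put
\[
\mc=\tau/\psi .
\]

We identify a lower right block with its extension by zeros. Let $\cP_j$ be the cone of such blocks of rank at most $j$, required to be positive semidefinite in the symmetric case. With $G$ a standard Gaussian element of the ambient space, set
\[
\cK_j=T+\cP_j,\qquad \delta_j=\E\big(\max\{\ip GS:S\in\cP_j,\ \|S\|\le1\}\big)^2 .
\]
Thus $\delta_j$ is the expected sum of squares of the $j$ largest positive eigenvalues, or singular values, of $G_\perp$. The usual operator norm bounds give
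\begin{equation}\label{eq:delta}
\delta_j\le2j(D+1)\ \ \text{(symmetric)},\qquad
\delta_j\le j\big((\sqrt{D_1}+\sqrt{D_2})^2+1\big)\ \ \text{(asymmetric)}.
\end{equation}
In the symmetric case $\delta_D=D(D+1)/4$.

Criticality is meant in the sense of Clarke. A point $W$ has \emph{quadratic descent} if there are $\Delta,\Delta'$ and $a>0$ such that
\[
f(W+\gamma\Delta+\gamma^2\Delta')\le f(W)-a\gamma^2\qquad\text{for all small }\gamma>0 .
\]
A critical point with quadratic descent has a negative second subderivative, so it is a \emph{strict saddle} as defined in \cite{GLM,WMF}. The definition in \cite{MF} asks for $\Delta'=0$, and we record a range in which this holds too.

Given $\eta\in(0,1)$, \emph{with overwhelming probability} (w.o.p.) means with probability at least $1-Ce^{-c\eta^2m}$.

\subsection{Local Landscape of Matrix Sensing}

\begin{theorem}[Thresholds for symmetric matrix sensing]\label{thm:sym}
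Consider the symmetric problem under Assumption~\ref{as:ms}, and let $b=\ell(D+1)/4$. There is a number $\ml$, depending only on the dimensions, $r$, $k$ and $p$, such that for every $\eta\in(0,1)$ the following hold w.o.p.
\begin{enumerate}
\item[(a)] If $m\le(1-\eta)\mc$, no true solution is critical. If $m\ge(1+\eta)\mc$, all are critical.
\item[(b)] If $m\le(1-\eta)\ml$, all true solutions have quadratic descent. If $m\le(1-\eta)b/\psi$, they have it with $\Delta'=0$.
\item[(c)] If $m\ge(1+\eta)\ml$, all true solutions are local minima. If $m\ge(1+\eta)(\tau+\delta_k)/\psi$, they are exactly the global minima.
\end{enumerate}
The threshold satisfies
\begin{equation}\label{eq:bounds}
\max\{b,\,p\delta_\ell\}-C\sqrt{d_1k}\ \le\ \psi\cdot(\ml-\mc)\ \le\ \delta_\ell+C\sqrt{d_1k}.
\end{equation}
If $k\ge(d+r)/2+\varepsilon d$ for some $\varepsilon>0$, then
\begin{equation}\label{eq:exact}
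\ml=\frac{\tau+D(D+1)/4}{\psi}+O_{p,\varepsilon}(d).
\end{equation}
\end{theorem}

By \eqref{eq:delta}, $\delta_\ell\le8b$. In particular, when $r=o(d)$, a single extra column already creates a strict saddle phase.

\begin{theorem}[Thresholds for balanced solutions]\label{thm:bal}
Consider the asymmetric problem under Assumption~\ref{as:ms}, and let $b=\ell D_1$. There is a number $\ml$ for which statements (a)--(c) of Theorem~\ref{thm:sym} and the bounds \eqref{eq:bounds} hold, with (b) and the second half of (a) restricted to balanced solutions.
\end{theorem}

Here $\delta_\ell\le5b$, and $\delta_\ell/b\to1$ as $D_1/D_2\to\infty$. We now turn to arbitrary true solutions. Define
\[
q=(k-r-d_1+d_2)_+,\qquad N=d_1r+d_2k-rk-\lfloor q^2/4\rfloor,\qquad
\me=\max\Big\{\mc,\frac N{1-p}\Big\}.
\]
Note that $N=\tau+\ell D_2-\lfloor q^2/4\rfloor$ and $q\le\ell\le D_2$.

\begin{theorem}[Exact threshold for a locally optimal true solution]\label{thm:exist}
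Consider the asymmetric problem under Assumption~\ref{as:ms}, and let $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $m\le(1-\eta)\me$, then w.o.p.\ no true solution is a local minimum.
\item[(b)] If $m\ge(1+\eta)(\tau+\lceil q/2\rceil D_1)/\psi$, then w.o.p.\ the following holds: some true solution is a local minimum if and only if $n\ge N$.
\item[(c)] Fix $p$ and $\eta$, and let $D_2\to\infty$. Suppose either that $q=o(D_2)$, or that $p\le0.15$ and $r=o(d_2)$. If $m\ge(1+\eta)\me$, then with probability tending to one some saturated true solution is a local minimum.
\end{enumerate}
\end{theorem}

Hence $\me$ is the threshold for every $p$ when $k=o(d_2)$ or $k-r\le d_1-d_2$. It is the threshold for every $k$ when $p\le0.15$ and $r=o(d_2)$. Part (b) locates the transition to a single clean measurement. Some restriction in (c) is necessary; see Remark~\ref{rem:nec}.

\subsection{Local Landscape of Matrix Completion}

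\begin{theorem}[Saturated solutions in matrix completion]\label{thm:mc}
Consider the asymmetric problem under Assumption~\ref{as:mc}.
\begin{enumerate}
\item[(a)] If some observed entry is corrupted, every unsaturated true solution has quadratic descent with $\Delta'=0$.
\item[(b)] Let $p<1/2$, fix a saturated true solution, and set
\[
\nu=\max_i\|\Pi_{\operatorname{col}W_1}e_i\|^2+\max_j\|\Pi_{\operatorname{row}W_2}e_j\|^2 .
\]
This solution is a local minimum with probability at least $1-2d_1d_2\exp\big(-\frac{\rho(1-2p)^2}{64\nu}\big)$.
\end{enumerate}
\end{theorem}

For example, let $d_1=d_2=d\ge2r$, and let $X^\star=U\Sigma V^\top$, where the rows of $U$ and $V$ have squared norms at most $\mu r/d$. Take $W_1=[U\Sigma,\,Z]$ and $W_2=[V,\,0]^\top$, with $Z$ spanning a uniformly random $\ell$-dimensional subspace orthogonal to $U$. Then $\nu\lesssim(\mu r+k+\log d)/d$ with high probability. So this solution, whose ranks sum to $k+r$, is a local minimum with high probability once $\rho\ge C(\mu r+k+\log d)(\log d)/d$. This disproves the conjecture stated after Theorem 6 of \cite{MF}.

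Section~\ref{sec:pre} collects our tools. Sections~\ref{sec:sym} and~\ref{sec:asym} treat the symmetric and asymmetric problems. Section~\ref{sec:lb} proves the necessity statements in Theorem~\ref{thm:exist}.

\section{Preliminaries}\label{sec:pre}

\subsection{A Local Model of the Loss}

Let $\cU=\{u\in[-1,1]^m:u_i=-\sgn\epsilon_i\text{ for }i\in\cS\}$, and define
\[
\phi(H)=\max_{u\in\cU}\ip u{\cA(H)}=\|\cA_{\rm c}(H)\|_1-\sum_{i\in\cS}\sgn(\epsilon_i)\ip{A_i}H .
\]
Then
\begin{equation}\label{eq:model}
\|y-\cA(X^\star+H)\|_1-\|\epsilon\|_1\ge\phi(H),\quad\text{with equality for all small }H .
\end{equation}
For a true solution $W$, let $L(W)$ be the range of the differential of the product map at $W$. It contains $T$, and it equals $T$ for symmetric and for balanced solutions.

\begin{lemma}[Normal form]\label{lem:normal}
Let $W=(W_1,W_2)$ be a true solution with ranks $r+i$ and $r+j$. After a change of variables $(W_1,W_2)\mapsto(W_1B,B^{-1}W_2)$, which preserves $f$,
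\[
W_1=[P,\,Z,\,0,\,0],\qquad W_2=[Q;\,0;\,Y;\,0],\qquad PQ=X^\star .
\]
The blocks have inner dimensions $r,i,j,\ell-i-j$, and semicolons denote vertical stacking. Moreover,
\begin{equation}\label{eq:dim}
L(W)=T+\{ZB_1+B_2Y:B_1,B_2\},\qquad\dim L(W)=\tau+iD_2+jD_1-ij .
\end{equation}
\end{lemma}

\begin{proof}
The space $E_2=\ker W_1\cap\operatorname{range}W_2$ has dimension $j$. Write $\operatorname{range}W_2=E_0\oplus E_2$ and $\ker W_1=E_2\oplus E_3$, and let $E_1$ complement their sum. A basis adapted to $E_0,E_1,E_2,E_3$ gives the stated form. Finally, $L(W)^\perp=\{M:W_1^\top M=0,\ MW_2^\top=0\}$ has dimension $(D_1-i)(D_2-j)$.
\end{proof}

\begin{lemma}\label{lem:local}
Let $W$ be a true solution.
\begin{enumerate}
\item[(i)] $W$ is critical if and only if $\phi\ge0$ on $L(W)$, or equivalently $\cA^*u\perp L(W)$ for some $u\in\cU$.
\item[(ii)] If $\phi$ is positive on $\cK_\ell$, then $W$ is a local minimum. If $\phi$ is positive on $\cK_k$, the true solutions are exactly the global minima.
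\item[(iii)] Let $W$ be symmetric or balanced. If $\phi(H)<0$ for some $H\in\cK_\ell$, then $W$ has quadratic descent. If $H\in\cP_\ell$, one can take $\Delta'=0$.
\item[(iv)] If $W$ is saturated and $\phi$ is positive on $L(W)$, then $W$ is a local minimum.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The loss is a finite maximum of smooth functions. Criticality therefore means that all directional derivatives are nonnegative, and these are given by \eqref{eq:model}. The second form holds because $\phi$, restricted to $L(W)$, is the support function of $\Pi_{L(W)}\cA^*\cU$.

(ii) Let $X$ be a product of factors that is close to $X^\star$, and let $t=\Pi_T(X-X^\star)$. The Schur complement $S=X_\perp-t_{21}(\Sigma+t_{11})^{-1}t_{12}$ belongs to $\cP_\ell$. Thus $X-X^\star=H+O(\|H\|^2)$ with $H=t+S\in\cK_\ell$. By compactness, $\phi(H)\ge a\|H\|$ on $\cK_\ell$ for some $a>0$. As $\phi$ is Lipschitz, \eqref{eq:model} gives local optimality. For the global statement, note that $X-X^\star\in\cK_k$ for every product $X$.

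(iii) Write $H=t+S$ with $t\in T$ and $S\in\cP_\ell$. After a rotation, or by Lemma~\ref{lem:normal}, the factors vanish in $\ell$ of the $k$ inner coordinates. Let $\Delta$ be a factorization of $S$ placed in those coordinates. Let $\Delta'$ be a preimage of $t$ under the differential, with $\Delta'=0$ if $t=0$. The product at $W+\gamma\Delta+\gamma^2\Delta'$ is $X^\star+\gamma^2H+O(\gamma^3)$. Now use equality in \eqref{eq:model}.

(iv) The last block of the normal form is empty. At a nearby point $([\tilde P,\tilde Z,B_2],[\tilde Q;B_1;\tilde Y])$, the product minus $X^\star$ equals
\[
\tilde P(\tilde Q-Q)+\tilde ZB_1+(\tilde P-P)Q+B_2\tilde Y .
\]
This lies in the subspace $\tilde L=\{[\tilde P,\tilde Z]B+B'[Q;\tilde Y]:B,B'\}$. Since $[P,Z]$ and $[Q;Y]$ have full rank, $\Pi_{\tilde L}\to\Pi_{L(W)}$ as the point tends to $W$. Hence $\phi$ is positive on $\tilde L$ for all points near $W$, and \eqref{eq:model} applies.
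\end{proof}

\subsection{Gaussian Comparison Inequalities}

Let $\Gamma,g,h,\zeta$ be independent and standard Gaussian: a matrix, two vectors and a scalar. Consider finite families of unit vectors $x_\alpha$ and of vectors $v$, and real numbers $\Theta_{\alpha,v}$. Gordon's inequality \cite{Gordon} states that
\[
\min_\alpha\max_v\{\ip v{\Gamma x_\alpha}+\zeta\|v\|+\Theta_{\alpha,v}\}
\]
stochastically dominates
\[
\min_\alpha\max_v\{\ip vg+\|v\|\ip h{x_\alpha}+\Theta_{\alpha,v}\}.
\]

\begin{lemma}\label{lem:gordon}
Let $\mathcal X$ be a compact set of unit vectors, $\Psi$ a continuous function on $\mathcal X$, and $F$ a $\Lambda$-Lipschitz function. Then
\[
\E\min_{x\in\mathcal X}\{F(\Gamma x)+\Psi(x)\}\ge\E F(g)+\E\min_{x\in\mathcal X}\{\Lambda\ip hx+\Psi(x)\}.
\]
\end{lemma}

\begin{proof}
We have $F(z')=\min_z\max_{\|v\|=\Lambda}\{\ip v{z'-z}+F(z)\}$. Apply Gordon's inequality with $\alpha=(x,z)$ and take expectations. Then pass from finite index sets to countable dense ones by monotone convergence.
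\end{proof}

Let $w(\mathcal X)=\E\max_{x\in\mathcal X}\ip hx$. For a cone $K$, let $w(K)$ be the width of its set of unit vectors. Write $\hat u=u/\|u\|$.

\begin{lemma}\label{lem:escape}
Suppose Assumption~\ref{as:ms} holds and $m\ge C$. Fix a closed cone $K\neq\{0\}$ and a $1$-Lipschitz function $F\ge0$. Each of the following holds with probability at least $0.98$:
\begin{align}
\min_{H\in K,\,\|H\|=1}\ \max_{u\in\cU}\ip{\hat u}{\cA(H)}&\ge\sqrt{m\psi}-w(K)-C,\label{eq:E1}\\
\min_{u\in\cU}F(\cA^*\hat u)&\ge\big(\E F(G)^2\big)^{1/2}-\sqrt{m\psi}-C.\label{eq:E2}
\end{align}
In \eqref{eq:E2}, $\cA^*$ may be any standard Gaussian map on $\R^m$ that is independent of $\epsilon$.
\end{lemma}

\begin{proof}
We use three facts from \cite[Propositions 3.1, 4.5 and 10.2]{ALMT}.
\begin{itemize}
\item The statistical dimensions of a closed convex cone in $\R^m$ and of its polar sum to $m$.
\item The descent cone of $\|\cdot\|_1$ at an $s$-sparse vector has statistical dimension within $2\sqrt{m/s}$ of $m(1-\psi(s/m))$.
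\item The statistical dimension of a convex cone lies between $w^2$ and $w^2+1$.
\end{itemize}
The set $\cU$ generates the polar of the descent cone at $-\epsilon$. With probability at least $0.99$ we have $|s-pm|\le10\sqrt m$. Since $\psi$ is convex, and hence locally Lipschitz, this gives $|w(\{\hat u:u\in\cU\})-\sqrt{m\psi}|\le C$.

Condition on such an $\epsilon$ and apply Lemma~\ref{lem:gordon} with $\Psi=0$. For \eqref{eq:E1}, use the function $z\mapsto\max_u\ip{\hat u}z$. For \eqref{eq:E2}, use $\operatorname{Var}F(G)\le1$. Both left-hand sides are $1$-Lipschitz in $\cA$, so Gaussian concentration completes the proof.
\end{proof}

\subsection{Sharpness of the Transitions}

\begin{lemma}\label{lem:sharp}
Under Assumption~\ref{as:ms}, each closed cone $K\ne\{0\}$ has a number $m_K$ such that, for every $\eta\in(0,1)$, the following hold w.o.p.
\begin{enumerate}
\item[(i)] If $m\ge(1+\eta)m_K$, then $\phi(H)\ge c\eta m\|H\|$ on $K$.
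\item[(ii)] If $m\le(1-\eta)m_K$, then $\phi(H)<0$ for some $H\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer $n\ge0$ and a real $s\ge0$, let
\[
v(n,s)=\E\min_{H\in K,\,\|H\|=1}\Big\{\sum_{i\le n}|\ip{G_i}H|-\sqrt s\,\ip GH\Big\},
\]
where $G,G_1,G_2,\dots$ are independent standard Gaussians. Given $\epsilon$, the minimum of $\phi$ over unit vectors of $K$ has mean $v(n,s)$ and is $\sqrt m$-Lipschitz in $\cA$. By Jensen's inequality, $v$ is nonincreasing in $s$. Also,
\begin{equation}\label{eq:two}
v(n+j,s)\ge v(n,s+j)+\beta j,\qquad v(an,a^2s)\ge a\,v(n,s)\quad(a\ge1,\ n\ge1,\ an\in\mathbb N).
\end{equation}
The first inequality is Lemma~\ref{lem:gordon} for $F=\|\cdot\|_1$ on $\R^j$, conditionally on the other terms. For the second, the objective at $(an,a^2s)$ is $a$ times the average of the objectives at $(n,s)$ over all $n$-element subsets of the indices. A minimum of averages is at least the average of the minima.

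Let $c_0=p(1-p)/100$. Call $(n,s)$ \emph{typical} if $|s-p(n+s)|\le c_0\eta(n+s)$. Take typical pairs $(n_0,s_0)$ and $(n_1,s_1)$ with totals $m_0$ and $m_1$, and suppose $R=m_1/m_0\ge1+\eta/2$. Put $j=\lfloor c_0\eta m_1\rfloor$ and $a=(n_1-j)/n_0$. Then
\[
R(1-0.03\eta)\le a\le2R,\qquad (s_1+j)/s_0\le R(1+0.04\eta).
\]
It follows that $a\ge1$ and $s_1+j\le a^2s_0$. By \eqref{eq:two},
\begin{equation}\label{eq:step}
v(n_1,s_1)\ge v(an_0,s_1+j)+\beta j\ge a\,v(n_0,s_0)+\beta j .
\end{equation}

Let $n_K$ be the least $n\ge1$ with $v(n,\frac{pn}{1-p})\ge0$. It exists because \eqref{eq:two} gives $v(n,s)\ge\beta n-\sqrt{n+s}\,w(K)$. Set $m_K=n_K/(1-p)$. We may assume that $\eta^2m$ is large, since otherwise the claim is vacuous. The observed pair $(n,s)$ is typical w.o.p.

In case (i), apply \eqref{eq:step} with $(n_0,s_0)=(n_K,\frac{pn_K}{1-p})$ and $(n_1,s_1)=(n,s)$. This gives $v(n,s)\ge c\eta m$. In case (ii), apply it with $(n_0,s_0)=(n,s)$, $n_1=n_K-1$ and $s_1=\frac{pn_1}{1-p}$. Its left side is negative, so $v(n,s)\le-\beta j/a\le-c\eta m$. Gaussian concentration finishes both cases.
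\end{proof}

For nonnegative numbers, write $x\preceq x'$ if $\sqrt x\le\sqrt{x'}+C$. Two consequences of Lemma~\ref{lem:sharp} will be used repeatedly.
\begin{itemize}
\item Let $m\ge C$. If $\phi$ is positive on $K$ with probability at least $1/2$, then $m_K\preceq m$. If it takes a negative value on $K$ with probability at least $1/2$, then $m\preceq m_K$. To see this, take $\eta$ to be a large multiple of $m^{-1/2}$.
\item One may replace $m_K$ by $m'$ in (i) if $m_K\preceq m'$, and in (ii) if $m'\preceq m_K$. Indeed, when $\eta\sqrt m$ is large, the original hypothesis then holds with $\eta/2$.
\end{itemize}

\section{Symmetric Case: Descent via Continuous Selections}\label{sec:sym}

The next lemma is a form of the Hartman--Stampacchia theorem \cite{HS}.

\begin{lemma}\label{lem:brouwer}
Let $u\mapsto H(u)$ be continuous on $\cU$, with $\ip{\cA^*u}{H(u)}<0$ for every $u\in\cU$. Then $\phi(H(u^*))<0$ for some $u^*\in\cU$.
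\end{lemma}

\begin{proof}
By Brouwer's theorem, $u\mapsto\Pi_\cU(u+\cA(H(u)))$ has a fixed point $u^*$. This point maximizes $\ip{\cdot}{\cA(H(u^*))}$ over $\cU$. Hence $\phi(H(u^*))=\ip{\cA^*u^*}{H(u^*)}<0$.
\end{proof}

\begin{proposition}\label{prop:locate}
The following hold in both the symmetric and the asymmetric problem.
\begin{enumerate}
\item[(i)] $\psi m_K\preceq w(K)^2$.
\item[(ii)] Let $\Phi$ be a continuous map from the ambient space to $K$, and let $F\ge0$ be $1$-Lipschitz. If $\ip M{\Phi(M)}<0$ whenever $F(M)>0$, then $\E F(G)^2\preceq\psi m_K$.
\item[(iii)] If $K$ contains a subspace $L\ne\{0\}$, then $\dim L\preceq\psi m_K$. Also $\psi m_L\preceq\dim L$.
\item[(iv)] $\tau+p\delta_\ell\preceq\psi m_{\cK_\ell}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $m$ so that $\sqrt{m\psi}$ exceeds $w(K)$ by a large constant, and use \eqref{eq:E1}.

(ii) We may assume that $\E F(G)^2$ is large. Choose $m$ so that $\sqrt{m\psi}$ is below $(\E F(G)^2)^{1/2}$ by a large constant. On the event \eqref{eq:E2}, the map $H(u)=\Phi(\cA^*\hat u)$ satisfies the hypothesis of Lemma~\ref{lem:brouwer}.

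(iii) Use (ii) with $\Phi=-\Pi_L$ and $F=\|\Pi_L\cdot\|$. The second claim follows from (i).

(iv) By (iii), we may assume that $\delta_\ell$ is large. Choose $m$ so that $\sqrt{m\psi}$ is below $\sqrt{\tau+p\delta_\ell}$ by a large constant. In particular $m\psi\ge p\delta_\ell/2$.

Let $G'=s^{-1/2}\sum_{i\in\cS}\sgn(\epsilon_i)A_i$. Let $H_0$ maximize $\ip{G'}{\cdot}$ over unit vectors of $\cP_\ell$, with value $w_0$. Put $z_i=\ip{A_i}{H_0}$ for $i\notin\cS$, and let $z_i$ be fresh standard Gaussians for $i\in\cS$. Given $\epsilon$, the matrix $H_0$ depends only on the lower right blocks of the corrupted $A_i$. So the pairs $(\Pi_TA_i,z_i)$ are independent standard Gaussians in $T\times\R$.

The variable $\zeta=s^{-1/2}\sum_{i\in\cS}\sgn(\epsilon_i)z_i$ is standard Gaussian, and for every $u\in\cU$,
\[
\ip{\cA^*u}{H_0}=\ip uz-\sqrt s\,(w_0-\zeta).
\]
The variable $(w_0)_+$ is $1$-Lipschitz in $G'$ and has second moment $\delta_\ell$. Therefore, with probability at least $0.9$,
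\[
\sqrt{s/m}\,(w_0-\zeta)\ge\mu:=\sqrt{p\delta_\ell}-C>0 .
\]
Since $\|u\|\le\sqrt m$, this event implies $\ip{\cA^*\hat u}{H_0}\le\ip{\hat u}z-\mu$ for all $u\in\cU$.

Apply \eqref{eq:E2} on $T\times\R$ to $F(t,x)=(\|t\|^2+(\mu-x)_+^2)^{1/2}$. By Jensen's inequality, its Gaussian second moment is at least $\tau+\mu^2$. So with probability at least $1/2$, every $u\in\cU$ satisfies $\Pi_T\cA^*u\ne0$ or $\ip{\cA^*u}{H_0}<0$. Lemma~\ref{lem:brouwer} then applies to
\[
H(u)=-\Pi_T\cA^*u+\big(-\ip{\cA^*u}{H_0}\big)_+H_0\in\cK_\ell .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}

Set $\ml=m_{\cK_\ell}$, and note that $w(\cK_j)^2\le\tau+\delta_j$. Apply Lemmas~\ref{lem:local} and~\ref{lem:sharp} and Proposition~\ref{prop:locate} to the cones $T$, $\cK_\ell$ and $\cK_k$. This proves (a), (c), the first half of (b), and the two bounds in \eqref{eq:bounds} that involve $\delta_\ell$.

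\paragraph{The bounds involving $b$.}
For a symmetric matrix $M$, let $M_\perp=M_+-M_-$ be the decomposition of its lower right block into positive and negative parts. With $J=[I_\ell;0]\in\R^{D\times\ell}$, define
\[
\Phi(M)=-\Pi_TM+M_-JJ^\top M_-\in\cK_\ell,\qquad F(M)=\big(\|\Pi_TM\|^2+\|M_-J\|^2\big)^{1/2}.
\]
Projection onto the semidefinite cone is $1$-Lipschitz, so $\Phi$ is continuous and $F$ is $1$-Lipschitz. Moreover,
\[
\ip M{\Phi(M)}=-\|\Pi_TM\|^2-\operatorname{tr}(J^\top M_-^3J),
\]
which is negative whenever $F(M)>0$. By orthogonal invariance,
\[
\E F(G)^2=\tau+\frac\ell D\,\E\|G_-\|^2=\tau+b .
\]
Proposition~\ref{prop:locate}(ii) gives $\tau+b\preceq\psi\ml$. Omitting the terms with $\Pi_T$ gives $b\preceq\psi m_{\cP_\ell}$, which proves the second half of (b).

\paragraph{The exact formula.}
The upper bound in \eqref{eq:exact} follows from $\delta_\ell\le\delta_D$. For the lower bound, we drop the rank constraint and show that the steepest descent direction satisfies it anyway.

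We may assume that $d$ is large in terms of $p$ and $\varepsilon$. Let $\Pi$ be the projection onto the convex cone $\cK_D$, so that $\Pi(-M)=-\Pi_TM+M_-$. Choose $m$ so that $\sqrt{m\psi}$ is below $\sqrt{\tau+\delta_D}$ by a large constant. Since $D-\ell\le D/2-\varepsilon d$, the semicircle law gives
\[
\E\dist(G,\cP_{D-\ell})^2=\tau+2\delta_D-\delta_{D-\ell}\ge\tau+\delta_D+c_\varepsilon d^2 .
\]
By Lemma~\ref{lem:escape}, with probability at least $1/2$ we have $s\ge pm/2$ and
\begin{enumerate}
\item $\Pi(-\cA^*u)\ne0$ for all $u\in\cU$;
\item $\phi(H)\ge-C\sqrt m\,\|H\|$ for all $H\in\cK_D$;
\item $\dist(\cA^*\hat u,\cP_{D-\ell})\ge c'_\varepsilon d$ for all $u\in\cU$.
\end{enumerate}

Let $u^*$ minimize $\frac12\|\Pi(-\cA^*u)\|^2$ over $\cU$. Put $M=\cA^*u^*$ and $H=\Pi(-M)$, which is nonzero by property 1. The gradient at $u^*$ is $-\cA(H)$, so $u^*$ maximizes $\ip\cdot{\cA(H)}$ over $\cU$. Hence
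\[
\phi(H)=\ip MH=-\|H\|^2<0 ,
\]
and property 2 yields $\|H\|\le C\sqrt m$.

Suppose that $\rank M_->\ell$. Then $M+H=M_+\in\cP_{D-\ell}$, and so
\[
\dist(\cA^*\hat u^*,\cP_{D-\ell})\le\|H\|/\sqrt s\le C .
\]
This contradicts property 3. Thus $H\in\cK_\ell$, and $\tau+\delta_D\preceq\psi\ml$. \qed

\section{Asymmetric Case: Local Optimality via Saturated Factorizations}\label{sec:asym}

\subsection{Proof of Theorem~\ref{thm:mc}}

(a) We use the one-entry perturbation of \cite{MF}, applied in the normal form. For an unsaturated solution, the last column of $W_1$ and the last row of $W_2$ vanish. Suppose the observed entry $(i,j)$ has an error of sign $\sigma$. Replace this column by $\gamma e_i$ and this row by $\gamma\sigma e_j^\top$. For small $\gamma$, the loss decreases by $\gamma^2/m$.

(b) We follow the usual argument for sampling subspaces of $\ell_1$; compare \cite{CP,GLM}. Let $L=L(W)$. For an entry $\alpha$, let $\chi_\alpha$ equal $1$, $-1$ or $0$ according as it is clean, corrupted or unobserved. For $H\in L$,
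\[
\phi(H)\ge\sum_\alpha\chi_\alpha|H_\alpha|\ge\big(\rho(1-2p)-R\big)\|H\|_1,\qquad
R=\sup_{H\in L,\,\|H\|_1\le1}\Big|\sum_\alpha(\chi_\alpha-\E\chi_\alpha)|H_\alpha|\Big| .
\]
Let $\xi_\alpha$ be $|\chi_\alpha|$ times an independent random sign. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor of $2$ inside a convex increasing function. Thus, for $\lambda>0$,
\[
\E e^{\lambda R}\le\E\exp\Big(4\lambda\sup_{H\in L,\,\|H\|_1\le1}|\ip\xi H|\Big)\le\E\exp\big(4\lambda\|\Pi_L\xi\|_\infty\big).
\]
The diagonal entries of the projection $\Pi_L$ are at most $\nu$. Hence each of its rows has squared norm at most $\nu$, and each of its entries has modulus at most $\nu$. Since $\E e^{t\xi_\alpha}\le e^{\rho t^2}$ for $|t|\le1$, we obtain
\[
\E e^{\lambda R}\le2d_1d_2\,e^{16\rho\lambda^2\nu}\qquad\text{whenever }4\lambda\nu\le1 .
\]
Markov's inequality with $\lambda=(1-2p)/(32\nu)$ shows that $R<\rho(1-2p)$ with the stated probability. Lemma~\ref{lem:local}(iv) completes the proof. \qed

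\subsection{Proof of Theorem~\ref{thm:bal}}

Set $\ml=m_{\cK_\ell}$. The first paragraph of the proof of Theorem~\ref{thm:sym} applies without change. The cone $\cP_\ell$ contains the subspace of blocks supported on $\ell$ fixed columns, which has dimension $b$. Proposition~\ref{prop:locate}(iii) therefore gives $b\preceq\psi m_{\cP_\ell}$ and $\tau+b\preceq\psi\ml$. \qed

\subsection{Proof of Sufficiency in Theorem~\ref{thm:exist}}

\paragraph{Choosing the certificate.}
Fix $0\le j\le\ell$, and put $Y=[0,I_j]\in\R^{j\times D_2}$. Let $L_0$ be the sum of $T$ and the lower right blocks supported on the last $j$ columns. Then $\dim L_0=\tau+jD_1$, and $L_0^\perp$ is a copy of $\R^{D_1\times(D_2-j)}$.

Suppose that $m\psi\ge(1+\eta)\dim L_0$. By Lemma~\ref{lem:sharp} and Proposition~\ref{prop:locate}(iii), w.o.p.\ we have $\phi(H)\ge c\eta m\|H\|$ on $L_0$. Also, w.o.p., $s\ge pm/2$ and $\|\cA(H)\|_1\le3m\|H\|$ on $L_0$, because $\dim L_0\le m$. Hence $\phi-\theta\|\cA_{\rm c}(\cdot)\|_1\ge0$ on $L_0$, with $\theta=c\eta\in(0,1)$.

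This difference is the support function of the image under $\cA^*$ of $\{u\in\cU:|u_i|\le1-\theta\text{ for }i\notin\cS\}$. So there is $u\in\cU$ such that
\[
\cA^*u\perp L_0,\qquad |u_i|\le1-\theta\quad(i\notin\cS).
\]
Take the one of least norm. It is determined by $\mathcal F=(\epsilon,(\Pi_{L_0}A_i)_{i\le m})$. Given $\mathcal F$, the matrix $M=\cA^*\hat u$ is therefore standard Gaussian in $\R^{D_1\times(D_2-j)}$.

\paragraph{Choosing the factorization.}
Let the columns of $Z\in\R^{D_1\times(\ell-j)}$ be orthonormal eigenvectors for the $\ell-j$ smallest eigenvalues of $MM^\top$, chosen measurably. Define the saturated true solution
\[
W_1=\begin{bmatrix}\Sigma&0&0\\0&Z&0\end{bmatrix},\qquad
W_2=\begin{bmatrix}I_r&0\\0&0\\0&Y\end{bmatrix}.
\]
Its tangent space is $L=L(W)=L_0\oplus\{ZB:B\in\R^{(\ell-j)\times(D_2-j)}\}$. For $H\in L$,
\begin{equation}\label{eq:key}
\phi(H)\ge\theta\|\cA_{\rm c}(H)\|_1+\ip{\cA^*u}H\ge\theta\|\cA_{\rm c}(H)\|_1-\sqrt m\,\|Z^\top M\|\,\|H\| .
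\end{equation}

\paragraph{Handling the dependence of $L$ on the data.}
Take a fixed orthonormal basis of $L_0$, and complete it to one of $L$ by the matrices $Ze_\alpha e_{\alpha'}^\top$. Let $\Gamma$ be the $n\times\dim L$ matrix of $\cA_{\rm c}$ in this basis.

Condition on $\mathcal F$ and $M$. For each added basis element $E$, the vector $\cA(E)$ is a standard Gaussian conditioned on $\ip{\hat u}{\cA(E)}=\ip ME$. These vectors are conditionally independent. Put $\sigma^2=s/\|u\|^2\ge s/m$, and let $\hat u_{\rm c}$ be the clean part of $\hat u$. By Bayes' formula, the density of $\cA_{\rm c}(E)$ at $x$, relative to the standard Gaussian law, is
\[
\frac1\sigma\exp\Big(\frac{\ip ME^2}2-\frac{(\ip ME-\ip{\hat u_{\rm c}}x)^2}{2\sigma^2}\Big)\le\sqrt{m/s}\ e^{\ip ME^2/2}.
\]
The numbers $\ip ME^2$ sum to $\|Z^\top M\|^2$. Given $\epsilon$ alone, the columns of $\Gamma$ that belong to $L_0$ are standard Gaussian. Let $\Gamma_0$ be a standard Gaussian matrix of the same size as $\Gamma$. Then, for every Borel set $\mathcal B$,
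\begin{equation}\label{eq:dom}
\PP\big(u\text{ exists},\ \|Z^\top M\|^2\le m,\ \Gamma\in\mathcal B\ \big|\ \epsilon\big)\le(m/s)^{\dim L/2}\,e^{m/2}\,\PP(\Gamma_0\in\mathcal B).
\end{equation}

\paragraph{Part (b).}
Take $j=\lceil q/2\rceil$. Then $\dim L=N$ by \eqref{eq:dim}. The left kernel of $M$ has dimension at least $d_1-d_2+j\ge\ell-j$, so $Z^\top M=0$. If $n\ge N$, then \eqref{eq:dom} shows that $\Gamma$ is almost surely injective. By \eqref{eq:key}, $\phi$ is positive on $L$, and $W$ is a local minimum by Lemma~\ref{lem:local}(iv). The converse is Proposition~\ref{prop:nec} below.

\paragraph{Part (c) when $q=o(D_2)$.}
Take $j=0$. Then $\dim L=\tau+\ell D_2=(1+o(1))N$. With probability tending to one, $n\ge(1+\eta/2)\dim L$ and $n\ge(1-p)m/2$.

We first show that $\|Z^\top M\|^2=o(\ell D_2)$ in probability. Let $\lambda$ be the $\ell$-th smallest eigenvalue of $MM^\top$. This matrix has $d_1-d_2$ zero eigenvalues, so $\|Z^\top M\|^2\le q\lambda$. We may assume $q>0$, and then $D_1\le2D_2$. By passing to subsequences, it is enough to treat two cases.
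\begin{itemize}
\item If $\ell/D_2$ is bounded below, then $q=o(\ell)$, while $\lambda=O(D_2)$ in probability.
\item If $\ell=o(D_2)$, pad $M$ with Gaussian columns to make it square. This can only increase $\lambda$. The quarter-circle law gives $\lambda=o(D_2)$ in probability, while $q\le\ell$.
\end{itemize}
Since $\ell D_2\le m$, it follows that $\sqrt m\,\|Z^\top M\|=o(m)$ in probability.

Next we bound $\|\Gamma x\|_1$ from below by the standard volumetric argument. For $R>2$ and $0<t<1$,
\[
\PP\Big(\min_{\|x\|=1}\|\Gamma_0x\|_1\le tn\Big)\le e^{-(R-2)^2n/2}+(3R/t)^{\dim L}(5t)^n .
\]
The first term bounds the probability that $\|\Gamma_0\|_{\rm op}>R\sqrt n$. Outside that event, some point $x$ of a $(t/R)$-net has $\|\Gamma_0x\|_1\le2tn$. For each point, this has probability at most $(2\pi)^{-n/2}(4tn)^n/n!\le(5t)^n$.

The factor in \eqref{eq:dom} is at most $e^{C_1n}$ with $C_1=C_1(p)$. Choose $R$ large and then $t=t(p,\eta)$ small, so that the last display is at most $2e^{-2C_1n}$. With probability tending to one, we then have $\|\cA_{\rm c}(H)\|_1\ge tn\|H\|$ on $L$. Now \eqref{eq:key} shows that $\phi$ is positive on $L$, and Lemma~\ref{lem:local}(iv) applies.

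\paragraph{Part (c) when $p\le0.15$ and $r=o(d_2)$.}
By the previous case and a subsequence argument, we may assume that $q/D_2$ is bounded below. Then
\[
\tau+\lceil q/2\rceil D_1=(\tfrac12+o(1))\,qD_1,\qquad
N\ge(q+d_1-d_2)D_2-q^2/4\ge\tfrac34\,qD_1 .
\]
Take $\lambda=1$ in the definition of $\psi$. As $\E(|g|-1)_+^2<0.151$, we get
\[
\frac\psi{1-p}\ge0.849-\frac p{1-p}>\frac23 .
\]
So the hypothesis of (b) eventually holds. Also $n\ge N$ with probability tending to one, and the saturated solution constructed in (b) is a local minimum. \qed

\begin{remark}\label{rem:corr}
Let $d_1=2d_2\to\infty$, $r=1$, $k=\lfloor d_2/2\rfloor$ and $m=\lceil2\mc\rceil=o(d_1k)$. Then $q=0$. With $j=0$, the construction gives $Z^\top M=0$, so $\phi\ge0$ on $L(W)$ by \eqref{eq:key}. Thus, with probability tending to one, there is a critical true solution with $\rank W_1+\rank W_2=k+1$. The second statement of \cite[Theorem 3]{MF} asserts that, in this regime, no true solution with rank sum above $2k/3$ is critical. That statement therefore does not hold uniformly over the true solutions.
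\end{remark}

\section{Matching Lower Bounds}\label{sec:lb}

The next result holds for all true solutions at once, including those chosen after seeing the data.

\begin{proposition}\label{prop:nec}
Consider the asymmetric problem under Assumption~\ref{as:ms}. Almost surely, if $s\ge1$ and $n<N$, then no true solution is a local minimum.
\end{proposition}

\begin{proof}
Condition on $\epsilon$, and let $L$ be a fixed subspace with $\dim L>n$. There is a unit vector $H\in L\cap\ker\cA_{\rm c}$ that depends only on $\cA_{\rm c}$. Given $\cA_{\rm c}$, the value $\phi(H)=-\phi(-H)$ has law $N(0,s)$. So $\phi$ almost surely takes a negative value on $L$. This holds simultaneously for all subspaces of dimension greater than $n$ in the countable family
\[
T+\{ZB_1+B_2Y:B_1,B_2\},\qquad Z,\ Y\text{ rational matrices}.
\]

Suppose that a true solution is a local minimum. In its normal form, merge the fourth block with the second. This gives $W_1=[P,Z,0]$ and $W_2=[Q;0;Y]$ with inner dimensions $r,\ell-j,j$, where $Z$ may now have zero columns.

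Changing $Z$ and $Y$ does not change the product. Hence every sufficiently small change of them gives another local minimum. Choose one, $W'$, in which $Z$ and $Y$ are rational and $[P,Z]$ and $[Q;Y]$ have full rank. By \eqref{eq:dim},
\[
\dim L(W')=\tau+\ell D_2-j(\ell-d_1+d_2-j)\ge N>n .
\]
So $\phi$ takes a negative value on $L(W')$, and $W'$ is not critical. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}(a)]
If $m\le(1-\eta)\mc$, then w.o.p.\ no true solution is critical, by Theorem~\ref{thm:bal}. If $(1-p)m\le(1-\eta)N$, then w.o.p.\ $s\ge1$ and $n<N$, and Proposition~\ref{prop:nec} applies.
\end{proof}

\begin{remark}\label{rem:nec}
The hypotheses of Theorem~\ref{thm:exist}(c) cannot simply be dropped. Let $d_1=d_2=k=d\to\infty$ with $r$ fixed. The proof above turns a locally optimal true solution into a critical saturated one. By Lemma~\ref{lem:local}(i), some $u\in\cU$ then has $\rank(\cA^*u)\le d/2$. Apply \eqref{eq:E2} with $F$ equal to the distance to the matrices of rank at most $d/2$. By the quarter-circle law, there is an absolute constant $c_1>0$ such that, for $C\le m\le c_1d^2/\psi$, no such $u$ exists with probability at least $0.98$. For $p$ close to $1$, this range extends beyond $2\me$.
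\end{remark}

\section{Discussion and Future Directions}

Our results confirm the strict saddle phenomenon of \cite{MF} for symmetric and balanced solutions at every corruption rate, and they determine how long it lasts. They also show that, in the asymmetric problem, the phenomenon depends on the factorization. Between $\me$ and $\ml$, in the regimes of Theorem~\ref{thm:exist}(c), the same ground truth has factorizations that are strict saddles and others that are local minima.

Two constants remain undetermined. We have no closed form for $\ml$ at a general search rank, where \eqref{eq:bounds} leaves a bounded factor. We also do not know the existence threshold outside the regimes of Theorem~\ref{thm:exist}(b) and (c). Finally, our locally optimal factorizations for matrix sensing are built from the ground truth and the data. It would be interesting to know whether a first-order method with an imbalanced initialization can find them.

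\end{document}
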